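# STRONG SUBGRADIENTS AND COMPLETENESS OF THE RANGE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a Banach space ordered by a closed normal cone. We ask when mappings from arbitrary Banach spaces into $Y$ have strong subgradients. For cones with nonempty interior, we prove that strong subgradients of Lipschitz mappings, defined by the circatangent epiderivative, can be chosen linearly in the mapping if and only if there is a positive projection of $Y^{**}$ onto $Y$. Their mere existence forces $Y$ to be monotone complete, and is equivalent to the existence of such a projection when $Y$ is a lattice or an Asplund space. With no interiority assumption, if $Y$ is a lattice or is separable, all continuous convex operators have strong subgradients if and only if $Y$ is monotone complete. The last equivalence fails for general $Y$.

**Key words:** *strong subgradient, circatangent epiderivative, set-valued mapping, order completeness*

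**Mathematics Subject Classification:** *49J52, 49J53, 46B40, 90C29*

## 1 Introduction

A subgradient inequality in an ordered space can be read in two ways. A weak subgradient requires that the remainder is not strictly negative, and a strong subgradient requires that it is positive. Yang [22] introduced weak subgradients of set-valued mappings. Huang [10] defined them through the circatangent epiderivative, and obtained an existence theorem and a multiplier rule with no convexity of the objective. No completeness of the order is needed for these results.

The existence theorems for strong subgradients do restrict the order. Valadier [21] treated convex operators into order complete lattices, and Zowe [23] treated certain orders which are not lattices. Fel'dman [7] and Borwein [6] showed that monotone completeness suffices. Borwein [5] and Baier and Jahn [2] considered set-valued mappings. For nonconvex mappings, Thibault [19] worked in order complete lattices, while the generalized Jacobian of Páles and Zeidan [18] requires a dual range space. García-Castaño and Melguizo-Padial [8] recently took another route, replacing linear multipliers by convex processes.

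It is natural to ask which of these restrictions are necessary. For the Hahn–Banach extension property, Bonnice and Silverman [4] and To [20] proved that the least upper bound property is necessary; see also Ioffe [11]. This does not settle the question for subgradients, which exist for every closed pointed convex cone in a finite dimensional space. Linke [16] gave examples of sublinear operators without subgradients. We know of no earlier characterization of the admissible range spaces, even among lattices.

We prove two converse theorems for a Banach space $Y$ with a closed normal cone.

- Theorem 3.3 concerns Lipschitz mappings and cones with nonempty interior. A linear choice of strong subgradients is possible exactly when $Y$ is positively complemented in $Y^{**}$. Mere existence implies monotone completeness, and is equivalent to positive complementation for lattices and for Asplund spaces.
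- Theorem 4.1 concerns continuous convex operators. For lattices and for separable spaces, the condition of Fel'dman and Borwein is necessary. Example 4.2 shows that it is not necessary in general.

The difficulty is that a subgradient is determined by sequences, whereas completeness concerns families of any cardinality. Mappings on separable spaces cannot detect it (Remark 4.4). We overcome this by attaching a copy of a given system of inequalities to each branch of a large tree, with a slack variable at each step. A nonlinear mapping can give slack to the branches in use at each point. A linear operator must leave some branch with no slack at all, and so it solves the system.

Section 2 collects the notation and two lemmas on trees. Sections 3 and 4 contain the main theorems. Section 5 determines the lattices for which the existence theorem of [10], and its multiplier rule for a geometric constraint, hold in the strong sense.

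## 2 Preliminaries

All spaces are real, $X$ is a Banach space, and $Y\ne\{0\}$ is a Banach space ordered by a closed convex cone $C$. We always assume that $C$ is *normal*: for some constant $c$, $0\le y\le y'$ implies $\|y\|\le c\|y'\|$. Hence $C$ is pointed and the order intervals $[a,b]$ are bounded. We write $\mathbf B(X,Y)$ and $\operatorname{Lip}(X,Y)$ for the bounded linear and the Lipschitz mappings.

The space $Y$ is *monotone complete* if every nonempty downward directed set which is bounded below has an infimum. For a lattice this is Dedekind completeness. For $w\in Y^{**}$, we write $w\ge0$ if $w$ is nonnegative on the dual cone $C^*$. A *positive projection* is an operator $Q\in\mathbf B(Y^{**},Y)$ which is the identity on $Y$ and satisfies $Qw\ge0$ for $w\ge0$.

When $\operatorname{int}(C)\ne\emptyset$, we fix $e\in\operatorname{int}(C)$ and use the equivalent norm with unit ball $[-e,e]$. Put $\Sigma=\{s\in C^*:\langle s,e\rangle=1\}$. The dual unit ball is $\operatorname{conv}(\Sigma\cup-\Sigma)$, so the unit ball of $Y^{**}$ is also $[-e,e]$. Let $R$ be a linear map from a subspace of $Y^{**}$ containing $e$ into $Y$, with $Re=e$ and $\|R\|\le1+\eta$. Applying $R$ to $\|w\|e-w$ gives
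$$w\ge0\ \Longrightarrow\ Rw\ge-\eta\|w\|e. \tag{2.1}$$

The Clarke tangent cone $T_c(A,a)$ consists of those $v$ such that, whenever $A\ni a_n\to a$ and $t_n\downarrow0$, there are $v_n\to v$ with $a_n+t_nv_n\in A$. It is closed and convex. For $F:X\rightrightarrows Y$, put $\operatorname{epi}(F)=\{(x,y):y\in F(x)+C\}$. For $\bar y\in F(\bar x)$, the circatangent epiderivative $D_cF(\bar x,\bar y)$ is the mapping with graph $T_c(\operatorname{epi}(F),(\bar x,\bar y))$. Local Lipschitz continuity of $F$ refers to the Hausdorff distance. Convexity and sublinearity of operators refer to the order of $Y$.

An operator $T\in\mathbf B(X,Y)$ is a *Borwein-strong subgradient* of $F$ at $(\bar x,\bar y)$ if $F(x)-\bar y-T(x-\bar x)\subset C$ for all $x$.

**Lemma 2.1** (local reflexivity, [12]). *For each finite dimensional $E\subset Y^{**}$ and $\eta>0$, there is a linear map $R:E\to Y$ with $\|R\|\le1+\eta$ which is the identity on $E\cap Y$.*

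**Lemma 2.2** ([6, 7]). *Let $Y$ be monotone complete, $V$ a vector space, $f:V\to Y$ convex, and $\bar x\in V$. There is a linear $T$ with $Tu\le f(\bar x+u)-f(\bar x)$ for all $u$.*

*Proof.* The directional derivative $f'(\bar x;\cdot)$ exists as an infimum of difference quotients, and is sublinear. By monotone completeness and Zorn's lemma it has a minimal sublinear minorant $q$. For each $u$, the operator $q'(u;\cdot)$ is a sublinear minorant of $q$ with value $-q(u)$ at $-u$. Hence $q(-u)=-q(u)$, and $q$ is linear. □

Let $\kappa>0$ be a limit ordinal and $I$ an infinite set. A *node* is a sequence $\sigma\in I^\alpha$ of length $|\sigma|=\alpha<\kappa$. Its *children* are the one-step extensions $\sigma i$, $i\in I$. A *branch* is an element $\beta\in I^\kappa$. The initial segment of length $\gamma$ of a sequence $\omega$ is $\omega|\gamma$.

Let $\Gamma$ be the set of all children and all branches, and let $\Gamma_\sigma$ consist of the elements of $\Gamma$ which properly extend $\sigma$. For a finite set $\Delta\subset\Gamma$, put $\Delta_\sigma=\Delta\cap\Gamma_\sigma$. Call $\sigma$ *critical* if it has a child in $\Delta$, or if $\Delta_{\sigma i}\ne\emptyset$ for two different $i$.

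**Lemma 2.3.** *There are finitely many critical nodes. Moreover:*

(a) *If $\sigma$ is not critical, then $\Delta_\sigma=\Delta_{\sigma i}$ for some $i$, and $\Delta_{\sigma j}=\emptyset$ for $j\ne i$.*

(b) *Let $\omega\in\Delta$ and $\gamma\le\gamma'<|\omega|$. If no $\omega|\eta$ with $\gamma\le\eta<\gamma'$ is critical, then $\Delta_{\omega|\gamma}=\Delta_{\omega|\gamma'}$. If $\omega$ is a branch, then $\Delta_{\omega|\gamma}=\{\omega\}$ for all large $\gamma$.*

*Proof.* A critical node is the parent of an element of $\Delta$, or the longest common initial segment of two elements. This gives finiteness, and (a) is immediate. For (b), take $\omega'\in\Delta_{\omega|\gamma}\setminus\Delta_{\omega|\gamma'}$. For some $\eta\in[\gamma,\gamma')$, either $\omega'=\omega|(\eta+1)$, or $\omega'$ first differs from $\omega$ at $\eta$. In both cases $\omega|\eta$ is critical. The last assertion holds because $\Delta$ is finite and $\kappa$ is a limit ordinal. □

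**Lemma 2.4.** *Let $J\ne\emptyset$ and $|I|>|Y^J|$. Let $y_{j,\tau}\in C$ be given for all $j\in J$ and all children $\tau$. Suppose that for each node $\sigma$ there is $c_\sigma\in C$ with*
$$\sum_{i\in E}y_{j,\sigma i}\le\sqrt{|E|}\,c_\sigma\qquad(j\in J,\ E\subset I\text{ finite}).$$
*Then some branch $\beta$ satisfies $y_{j,\beta|(\alpha+1)}=0$ for all $j$ and $\alpha$.*

*Proof.* For each $\sigma$, the map $i\mapsto(y_{j,\sigma i})_j$ is constant on an infinite set. Every component of this constant lies in $[0,c_\sigma/\sqrt n]$ for all $n$, so it is zero. Choose $\beta$ by transfinite recursion. □

For vectors $z=(z_\gamma)_{\gamma<\kappa}$ in $Y$ and numbers $h=(h_\sigma)$ indexed by the nodes, we write
$$\Phi(z,h)=h_\emptyset z_0+\sum_\sigma\Big(\sum_i h_{\sigma i}-h_\sigma\Big)z_{|\sigma|}. \tag{2.2}$$
In both of our uses, Lemma 2.3(a) shows that only critical nodes contribute, so the sums are finite. Unit vectors of $\ell^1$-spaces are denoted by $\delta_\omega$.

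## 3 Existence of Strong Subgradient

The following is the strong counterpart of [10, Definition 3.1]. For lattice-valued mappings, compare [19].

**Definition 3.1.** An operator $T\in\mathbf B(X,Y)$ is a *strong subgradient* of $F$ at $(\bar x,\bar y)$ if
$$D_cF(\bar x,\bar y)(u)-Tu\subset C\qquad\text{for all }u\in X.$$
The set of these operators is $\partial^sF(\bar x,\bar y)$. For single-valued $f$ we write $\partial^sf(\bar x)$.

**Remark 3.2.** Every Borwein-strong subgradient is a strong subgradient, since $C$ is closed. The converse holds when $\operatorname{epi}(F)$ is convex, since then $F(x)-\bar y\subset D_cF(\bar x,\bar y)(x-\bar x)$. Also, for every $T\in\partial^sf(\bar x)$,
$$\big[f(x+tu)-f(x)\le tv\ \text{ for all }x\in X,\ t\ge0\big]\ \Longrightarrow\ Tu\le v. \tag{3.1}$$

**Theorem 3.3.** *Suppose that $\operatorname{int}(C)\ne\emptyset$. Consider the following statements.*

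(i) *There is a positive projection of $Y^{**}$ onto $Y$.*

(ii) *For every Banach space $X$ there is a linear map $d:\operatorname{Lip}(X,Y)\to\mathbf B(X,Y)$ with $df\in\partial^sf(0)$ for all $f$.*

(iii) *Every Lipschitz mapping from a Banach space into $Y$ has a strong subgradient at every point.*

(iv) *Every family of order intervals of $Y$ with the finite intersection property has a common point.*

(v) *$Y$ is monotone complete.*

*Then* (i)⇔(ii)⇒(iii)⇒(iv)⇒(v). *If $Y$ is a lattice, all five are equivalent. If $Y$ is an Asplund space, then* (i)–(iv) *are equivalent, and hold exactly when $Y$ is isomorphic to a dual space in which $C$ is weak\* closed.*

The main step is the following construction.

**Lemma 3.4.** *Let $\operatorname{int}(C)\ne\emptyset$, $0<\varepsilon\le1$ and $X=\ell^1(\Gamma)$. There are $f_0\in\operatorname{Lip}(X,Y)$, a constant $K$, and a linear map $z\mapsto g_z$ from $\ell^\infty(\kappa,Y)$ into $\operatorname{Lip}(X,Y)$ with the following properties. If $\|z\|\le1$ and $T\in\partial^s(g_z+f_0)(0)$, then:*

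(a) *$T\delta_\tau\ge0$ for every child $\tau$, and $\sum_{i\in E}T\delta_{\sigma i}\le K\sqrt{|E|}\,e$ for every node $\sigma$ and finite $E\subset I$.*

(b) *If $a\le z_\gamma\le b$ for all $\gamma\ge\alpha$, $\beta$ is a branch and $\tau=\beta|(\alpha+1)$, then*
$$a-2\varepsilon e-T\delta_\tau\le T\delta_\beta\le b+2\varepsilon e+T\delta_\tau.$$

*Proof.* Put $\Lambda=8/\varepsilon^2$ and $M=4\Lambda+20/\varepsilon$. Let $\|z\|\le1$, and write $\partial_\omega$ for the partial derivative with respect to $x_\omega$.

*Step 1: two auxiliary mappings.* Let $x$ be supported in a finite set $\Delta$, with $x_\beta\ge0$ for all branches. Put $y_\beta=x_\beta$ for branches and $y_\tau=\Lambda x_\tau$ for children. Define
$$H_\sigma=\Big(\sum_{\omega\in\Gamma_\sigma}y_\omega^2\Big)^{1/2},\qquad s_{\sigma i}=\frac{H_{\sigma i}^2}{H_\sigma^2},$$
$$G_z(x)=\Phi(z,H),\qquad \psi(x)=\sum_{\tau\text{ a child}}x_\tau s_\tau,$$
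where $0/0=0$. We have
$$\sum_i s_{\sigma i}\le1,\qquad |x_{\sigma i}|\le H_\sigma/\Lambda. \tag{3.2}$$
In particular, $G_z$ and $\psi$ are continuous when $\Delta$ is fixed.

Fix $\omega$ with $x_\omega\ne0$, and put $\lambda_\gamma=|y_\omega|/H_{\omega|\gamma}$ for $\gamma<|\omega|$. By Lemma 2.3(b), these numbers are nondecreasing in $(0,1]$ and change only at finitely many successor steps. Sums of their increments therefore telescope.

If $\omega=\beta$ is a branch, then $\lambda_\gamma=1$ eventually, and
$$\partial_\beta G_z=\lambda_0z_0+\sum_\gamma(\lambda_{\gamma+1}-\lambda_\gamma)z_\gamma. \tag{3.3}$$
This is a convex combination. For any $\alpha$, the first term and the terms with $\gamma<\alpha$ have total weight $\lambda_\alpha$. With $\tau=\beta|(\alpha+1)$ we have $\lambda_\alpha\le\sqrt{s_\tau}$. Replacing the vectors in those terms by $z_\alpha$, we get
$$\operatorname{dist}\big(\partial_\beta G_z,\ \operatorname{conv}\{z_\gamma:\gamma\ge\alpha\}\big)\le2\sqrt{s_\tau}\le\varepsilon+s_\tau/\varepsilon. \tag{3.4}$$

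If $\omega=\tau$ is a child of length $\alpha+1$, then
$$\partial_\tau G_z=\pm\Lambda\Big(\lambda_0z_0+\sum_{\gamma<\alpha}(\lambda_{\gamma+1}-\lambda_\gamma)z_\gamma-\lambda_\alpha z_\alpha\Big),\qquad \|\partial_\tau G_z\|\le2\Lambda\lambda_\alpha. \tag{3.5}$$

We next estimate the derivatives of $\psi$. The number $s_{\sigma i}$ depends on $y_\omega$ only if $\sigma=\omega|\gamma$ for some $\gamma<|\omega|$. Suppose first that $\gamma+1<|\omega|$, and put $r=\lambda_\gamma/\lambda_{\gamma+1}$, so that $s_{\omega|(\gamma+1)}=r^2$. The derivative of this number with respect to $y_\omega$ is $2y_\omega(1-r^2)/H_\sigma^2$. For the other children of $\sigma$, the derivative is $-2y_\omega s_{\sigma i}/H_\sigma^2$. By (3.2),
$$\sum_i\Big|x_{\sigma i}\frac{\partial s_{\sigma i}}{\partial y_\omega}\Big|\le\frac4\Lambda\lambda_\gamma(1-r^2)\le\frac8\Lambda(\lambda_{\gamma+1}-\lambda_\gamma).$$
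If instead $\sigma$ is the parent of $\omega$, the same sum is at most $2\lambda_\gamma/\Lambda$. Summing over $\gamma$ gives, for a branch $\beta$ and a child $\tau$ of length $\alpha+1$ respectively,
$$|\partial_\beta\psi|\le8/\Lambda=\varepsilon^2,\qquad |\partial_\tau\psi-s_\tau|\le10\lambda_\alpha. \tag{3.6}$$

*Step 2: the mappings $g_z$ and $f_0$.* Now let $x$ be any finitely supported vector. Obtain $x^\oplus$ and $x^\ominus$ by replacing each branch coordinate by its positive and negative part, respectively. The child coordinates are unchanged. Put
$$\chi(x)=\sum_\sigma\big(\|(x_{\sigma i}^+)_i\|_2-\|(x_{\sigma i}^-)_i\|_2\big),$$
$$g_z(x)=G_z(x^\oplus)-G_z(x^\ominus),\qquad f_0(x)=\Big(\frac{\psi(x^\oplus)+\psi(x^\ominus)}{\varepsilon}+M\chi(x)\Big)e.$$
The mapping $f=g_z+f_0$ is continuous on each $\mathbb R^\Delta$, and is $C^1$ on its open orthants. We work on such an orthant.

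Let $\rho_\tau=\partial_\tau\chi$ and $\bar s_\tau=s_\tau(x^\oplus)+s_\tau(x^\ominus)$. For $\tau=\sigma j\in\Delta$,
$$\frac{|x_\tau|}{\|(x_{\sigma i})_i\|_2}\le\rho_\tau\le1,\qquad \sum_{\sigma i\in\Delta}\rho_{\sigma i}^2\le2,\qquad\sum_i\bar s_{\sigma i}\le2.$$
The number $\lambda_\alpha$ in (3.5) and (3.6) is thus at most $\rho_\tau$, at both $x^\oplus$ and $x^\ominus$. The choice of $M$ gives
$$(\bar s_\tau/\varepsilon)e\le\partial_\tau f\le(\bar s_\tau/\varepsilon+2M\rho_\tau)e. \tag{3.7}$$
Hence $\partial_\tau f\ge0$, and the sum of these derivatives over $n$ children of one node is at most $K\sqrt n\,e$, where $K=2/\varepsilon+3M$.

For either sign of $x_\beta$, (3.6) shows that $\partial_\beta f$ is within $\varepsilon$ of the convex combination (3.3), evaluated at $x^\oplus$ or $x^\ominus$. Under the hypothesis of (b), formulas (3.4) and (3.7) give
$$\partial_\beta f-\partial_\tau f\le b+2\varepsilon e,\qquad-\partial_\beta f-\partial_\tau f\le-a+2\varepsilon e. \tag{3.8}$$

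*Step 3: passage to $X$.* All partial derivatives of $f$ are bounded independently of $\Delta$. So $f$ extends to a Lipschitz mapping on $\ell^1(\Gamma)$. This applies to $f_0$, by taking $z=0$, and hence to $g_z$, which is linear in $z$.

Each inequality above bounds a derivative in a fixed finitely supported direction $u$ by a fixed $v\in Y$. Enlarge $\Delta$ to contain the support of $u$. A line starting in an open orthant of $\mathbb R^\Delta$ meets the coordinate hyperplanes only finitely often. Integration gives $f(x+tu)-f(x)\le tv$ for such starting points and $t\ge0$. By density this holds for all $x\in X$. Now (a) and (b) follow from (3.1). □

Call $y$ a *generalized limit* of a bounded net in $Y$ if $y$ belongs to every order interval which eventually contains the net.

**Lemma 3.5.** *Let $\operatorname{int}(C)\ne\emptyset$. Under* (iii), *every $z\in\ell^\infty(\kappa,Y)$ has a generalized limit. Under* (ii), *it can be chosen linearly in $z$.*

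*Proof.* Let $J$ be the unit ball of $\ell^\infty(\kappa,Y)$, and take $|I|>|Y^J|$. For $\varepsilon=1/n$, apply Lemma 3.4 and choose $T_z\in\partial^s(g_z+f_0)(0)$ for each $z\in J$. Lemma 2.4 gives one branch $\beta$ with $T_z\delta_{\beta|(\alpha+1)}=0$ for all $z$ and $\alpha$. Put
$$m_n(z)=T_z\delta_\beta-T_0\delta_\beta.$$
If $z$ is eventually in $[a,b]$, then Lemma 3.4(b), applied to $z$ and to $0$, gives
$$a-\tfrac4n e\le m_n(z)\le b+\tfrac4ne. \tag{3.9}$$
In particular $\|m_n(z)\|\le5$.

Let $k_z:\mathbb R\to Y$ be the Lipschitz mapping with $k_z(0)=0$ whose derivative is $m_n(z)$ for $1/(n+1)<|t|<1/n$, and $0$ for $|t|>1$. By (3.9), both $(1,b)$ and $(-1,-a)$ belong to $T_c(\operatorname{epi}(k_z),(0,0))$. Thus $T(1)$ is a generalized limit of $z$ for any $T\in\partial^sk_z(0)$.

Under (ii), make every choice by means of $d$. Then $m_n(z)=(dg_z)\delta_\beta$ and $(dk_z)(1)$ are linear in $z$. Scaling removes the restriction $\|z\|\le1$. □

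*Proof of Theorem 3.3.* (i)⇒(ii). We use the invariant mean method of Lindenstrauss and Pełczyński; see [3, Chapter 7]. Let $Q$ be a positive projection, $\mathcal U$ a free ultrafilter on $\mathbb N$, and $m$ a translation invariant mean on the abelian group $X$. For $y^*\in Y^*$ put
$$f_{y^*}(x)=\lim_{\mathcal U}n\langle y^*,f(x/n)-f(0)\rangle,\qquad \langle Au,y^*\rangle=m\big(f_{y^*}(\cdot+u)-f_{y^*}\big).$$
The map $A:X\to Y^{**}$ is additive by invariance, and $\|Au\|\le\operatorname{Lip}(f)\|u\|$. So it is bounded and linear. It also depends linearly on $f$.

Let $v\in D_cf(0,f(0))(u)$. Apply the definition of $T_c$ at the points $(x/n,f(x/n))$, with $t_n=1/n$. Since $f$ is Lipschitz, we obtain $f_{y^*}(x+u)-f_{y^*}(x)\le\langle y^*,v\rangle$ for all $y^*\in C^*$. Hence $Au\le v$, and $df=QA$ is a strong subgradient.

(ii)⇒(i). We first show that, for every set $J$, bounded nets indexed by the finite subsets of $J$ have a linear generalized limit $L_J$. We use induction on $|J|$. For finite $J$, evaluate at $J$. If $J$ is an infinite cardinal $\kappa$, apply $L_\gamma$ to the restriction of the net to the finite subsets of each $\gamma<\kappa$. Then apply the linear limit of Lemma 3.5 to the resulting bounded family. This works because each finite subset of $\kappa$ is contained in all large $\gamma$.

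We now use local reflexivity, as is done for vector-valued invariant means in [13]. Take $J=Y^{**}$. For each finite $E\subset J$, choose $R_E:\operatorname{span}E\to Y$ by Lemma 2.1 with $\eta=1/(1+|E|)$. Put $R_Ew=0$ for $w\notin\operatorname{span}E$, and set $Qw=L_J((R_Ew)_E)$. Since $L_J$ annihilates eventually zero nets, $Q$ is linear. It is the identity on $Y$, and $\|Q\|\le1$. By (2.1) it is positive.

(ii)⇒(iii) follows by translation.

(iii)⇒(iv). We use induction on the cardinality of the family. Enumerate an infinite family as $([a_\alpha,b_\alpha])_{\alpha<\kappa}$, with $\kappa$ a cardinal. By the induction hypothesis, choose $z_\gamma\in\bigcap_{\alpha\le\gamma}[a_\alpha,b_\alpha]$. This family is bounded. The generalized limit from Lemma 3.5 belongs to every interval.

(iv)⇒(v). Let $B$ be downward directed and bounded below. The intervals $[a,b]$, where $a$ is a lower bound of $B$ and $b\in B$, have the finite intersection property. A common point is $\inf B$.

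*Lattices.* Under (v), the formula $q(w)=\inf\{y\in Y:y\ge w\}$ defines a sublinear operator on $Y^{**}$. It satisfies $q(y)=y$ on $Y$, $q(w)\le\|w\|e$, and $q(-w)\le0$ for $w\ge0$. A linear minorant, given by Lemma 2.2, is therefore a positive projection.

*Asplund spaces.* Assume (iv). The argument is the ordered form of one used for intersections of balls; see [9]. Fix $w\in Y^{**}$. Consider the intervals $[a,b]$ of $Y$ such that $a+\eta e\le w\le b-\eta e$ for some $\eta>0$. By Lemma 2.1 and (2.1), they have the finite intersection property. Let $Qw$ be a common point. As $C$ is closed, $a\le w\le b$ implies $a\le Qw\le b$ for all $a,b\in Y$.

The continuous convex function $\varphi(y)=\max_{s\in\Sigma}\langle s,y\rangle$ is Fréchet differentiable on a dense set. Let $\Sigma_0\subset\Sigma$ be the set of its Fréchet derivatives. Then $\varphi(y)=\sup_{s\in\Sigma_0}\langle s,y\rangle$, so $\Sigma_0$ determines the order of $Y$.

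Let $s=\varphi'(y_0)\in\Sigma_0$. Uniformly for $s'\in\Sigma$ and $\|y\|\le\|w\|$,
$$\langle s',y_0+ty\rangle\le\langle s,y_0+ty\rangle+o(t)\qquad(t\downarrow0).$$
By Goldstine's theorem we may replace $y$ by $w$. Hence
$$w\le t^{-1}(\langle s,y_0\rangle e-y_0)+(\langle w,s\rangle+o(1))e.$$
The right side lies in $Y$, so it also bounds $Qw$. Applying $s$ gives $\langle s,Qw\rangle\le\langle w,s\rangle$. The same argument with lower bounds gives equality.

It follows that $Q$ is a positive projection. Its kernel is $\Sigma_0^\perp$, so $Y$ is the dual of $\overline{\operatorname{span}}\,\Sigma_0$, and $C$ is weak\* closed. Conversely, if $Y=E^*$ and $C$ is weak\* closed, restriction to $E$ is a positive projection by the bipolar theorem. □

**Remark 3.6.** The proof of (i)⇒(ii) is local. Suppose that $F$ is locally Lipschitz at $\bar x$ and that each nearby value $F(x)$ has a least element $f(x)$. Then $f$ is locally Lipschitz and has locally the same epigraph as $F$. Thus (i) gives $\partial^sF(\bar x,f(\bar x))\ne\emptyset$.

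**Example 3.7.** The self-adjoint part of a von Neumann algebra satisfies (i). In the other direction, a unital $C^*$-algebra whose self-adjoint part satisfies (iii) must be monotone complete.

## 4 Strong Subgradient of Convex Mappings

In this section $C$ may have empty interior. By Remark 3.2, the strong subgradients of a convex operator are its usual subgradients.

**Theorem 4.1.** *Consider the following statements.*

(a) *$Y$ is monotone complete.*

(b) *Every continuous convex operator from a Banach space into $Y$ has a strong subgradient at every point.*

(c) *Every Lipschitz sublinear operator from a Banach space into $Y$ has a strong subgradient at some point.*

(d) *Whenever $A,B\subset Y$ are nonempty chains with $A\le B$, there is $y\in Y$ with $A\le y\le B$.*

*Then* (a)⇒(b)⇒(c)⇒(d). *All four are equivalent if $Y$ is a lattice or is separable. For separable $Y$, they hold exactly when every order bounded monotone sequence converges in norm.*

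*Proof.* (a)⇒(b) is Lemma 2.2. The operator obtained there is bounded by normality, since
$$f(\bar x)-f(\bar x-u)\le Tu\le f(\bar x+u)-f(\bar x).$$
The implication (b)⇒(c) is trivial.

(c)⇒(d). We may assume that $A$ has no greatest element and $B$ has no least element. Passing to cofinal subsets, we take a decreasing family $b=(b_\gamma)_{\gamma<\kappa}$ and an increasing family $a=(a_\gamma)_{\gamma<\kappa'}$, where $\kappa,\kappa'$ are limit ordinals. Choose $|I|>|Y|$ and form disjoint trees of heights $\kappa$ and $\kappa'$. Primes refer to the second tree.

For a finitely supported vector $v$ on $\Gamma$, put
$$h_\sigma(v)=\max_{\beta\text{ extending }\sigma}\Big(v_\beta+\sum_{|\sigma|\le\alpha<\kappa}v_{\beta|(\alpha+1)}\Big),\qquad p_\gamma(v)=\sum_{|\sigma|=\gamma}h_\sigma(v).$$
These functions are sublinear and nondecreasing in each coordinate. They are nonnegative because $I$ is infinite. Define $h'$ in the same way on $\Gamma'$.

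Suppose that $v$ is supported in a finite set $\Delta$. Let $\gamma_1<\dots<\gamma_n$ be the lengths of the critical nodes, and put $\gamma_0=0$. If $[\gamma,\gamma')$ contains no critical length, Lemma 2.3(b) matches the nodes of lengths $\gamma$ and $\gamma'$ for which $\Delta_\sigma\ne\emptyset$, and preserves $h_\sigma(v)$. Hence $p_\gamma(v)=p_{\gamma'}(v)$. Also, $p_\gamma(v)=\sum_\beta v_\beta^+$ for $\gamma>\gamma_n$. Summation by parts in (2.2) gives
$$\Phi(b,h(v))=\sum_{k=1}^np_{\gamma_k}(v)\,(b_{\gamma_{k-1}}-b_{\gamma_k})+\Big(\sum_\beta v_\beta^+\Big)b_{\gamma_n}. \tag{4.1}$$

Let $\Theta$ consist of the children in both trees and all pairs $(\beta,\beta')$ of branches. For finitely supported $x$ on $\Theta$, define
$$v_\tau=x_\tau,\quad v_\beta=\sum_{\beta'}x_{\beta\beta'}^+,\qquad v'_{\tau'}=x_{\tau'},\quad v'_{\beta'}=\sum_\beta x_{\beta\beta'}^-,$$
$$P(x)=\Phi(b,h(v))+\Phi(-a,h'(v')).$$
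On each finite dimensional coordinate subspace, (4.1) expresses $P$ as a sum of real sublinear functions multiplied by positive vectors, plus a term
$$\Big(\sum x_{\beta\beta'}^+\Big)b_\gamma-\Big(\sum x_{\beta\beta'}^-\Big)a_{\gamma'}=\Big(\sum x_{\beta\beta'}\Big)b_\gamma+\Big(\sum x_{\beta\beta'}^-\Big)(b_\gamma-a_{\gamma'}).$$
Since $b_\gamma\ge a_{\gamma'}$, the operator $P$ is sublinear. Direct evaluation gives, for finite nonempty $E\subset I$,
$$\begin{aligned}
&P(-\delta_\tau)=P(-\delta_{\tau'})=0,\\
&P\Big(\sum_{i\in E}\delta_{\sigma i}\Big)=b_0-b_{|\sigma|},\qquad P\Big(\sum_{i\in E}\delta_{\sigma' i}\Big)=a_{|\sigma'|}-a_0,
\end{aligned} \tag{4.2}$$
and
$$P(\delta_{\beta\beta'}-\delta_{\beta|(\alpha+1)})=b_\alpha,\qquad P(-\delta_{\beta\beta'}-\delta_{\beta'|(\alpha'+1)})=-a_{\alpha'}. \tag{4.3}$$
Moreover, $P(\delta_{\beta\beta'})=b_0$ and $P(-\delta_{\beta\beta'})=-a_0$. So the vectors $P(\pm\delta_\theta)$, $\theta\in\Theta$, are bounded. By normality and the inequalities
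$$-P(-u)\le P(x+u)-P(x)\le P(u),$$
$P$ extends to a Lipschitz sublinear operator on $\ell^1(\Theta)$.

A subgradient $T$ of $P$ at any point satisfies $T\le P$. By (4.2), Lemma 2.4 applies to the vectors $T\delta_\tau$ in each tree. It gives branches $\beta,\beta'$ along which these vectors vanish. By (4.3),
$$a_{\alpha'}\le T\delta_{\beta\beta'}\le b_\alpha\qquad\text{for all }\alpha,\alpha'.$$
This proves (d).

*Lattices.* Assume (d), and let $A$ be a nonempty chain which is bounded above. By (d) and Zorn's lemma, its set of upper bounds has a minimal element. That set is closed under finite infima, so the element is $\sup A$. An infinite set is the union of an increasing chain of sets of smaller cardinality. By induction on cardinality, every nonempty set which is bounded above has a supremum.

*Separable spaces.* Assume (d), and suppose that some order bounded monotone sequence is not Cauchy. Then there are $d_n\ge0$ with $\inf_n\|d_n\|>0$ whose finite sums are bounded above. For $S\subset\mathbb N$, let $U(S)$ be the set of upper bounds of the sums $\sum_{n\in E}d_n$, $E\subset S$ finite. By normality,
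$$\nu=\inf\{\|u\|:u\in U(S),\ S\text{ infinite}\}>0.$$
Choose an infinite $S_0$ and $u\in U(S_0)$ with $\|u\|<3\nu/2$. For $S\subset S_0$, apply (d) to the chains
$$\Big(\sum_{n\in S,\ n\le k}d_n\Big)_k\quad\text{and}\quad\Big(u-\sum_{n\in S_0\setminus S,\ n\le k}d_n\Big)_k.$$
We obtain $y_S\in U(S)$ with $u-y_S\in U(S_0\setminus S)$.

If $S'\subset S$ and $S\setminus S'$ is infinite, then $(y_S+u-y_{S'})/2\in U(S\setminus S')$. Hence $\|y_S-y_{S'}\|\ge\nu/2$. Identify $S_0$ with the rationals and let $S$ run through the Dedekind cuts. We get an uncountable separated set, contradicting separability.

Thus order bounded monotone sequences converge. This property implies (a). Indeed, a downward directed set which is bounded below is then a Cauchy net, and its limit is its infimum. □

In particular, for a compact Hausdorff space $S$, every Lipschitz sublinear operator into $C(S)$ has a bounded linear minorant if and only if $S$ is extremally disconnected.

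The next example shows that (b) does not imply (a) in general.

**Example 4.2.** Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and give
$$Y=\{y\in\ell^\infty:y_1+y_2=2\lim_{\mathcal U}y_n\}$$
the coordinatewise order. Let $f=(f_n):X\to Y$ be continuous and convex. Choose $x_n^*\in\partial f_n(\bar x)$ for $n\ge3$. These functionals are bounded, since $f$ is locally bounded. Their weak\* limit $x^*$ along $\mathcal U$ satisfies
$$2x^*\in\partial(f_1+f_2)(\bar x)=\partial f_1(\bar x)+\partial f_2(\bar x).$$
Write $2x^*=x_1^*+x_2^*$ accordingly. Then $T=(x_n^*)$ maps $X$ into $Y$ and is a strong subgradient.

However, the decreasing sequence $(1,1,0,\dots,0,1,1,\dots)$, with $k$ zeros in its $k$th term, has the lower bounds $\pm(1,-1,0,0,\dots)$. Its infimum would have to be $(1,1,0,0,\dots)$, which is not in $Y$. By Theorem 3.3, some nonconvex Lipschitz mapping into this space lacks a strong subgradient.

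**Example 4.3.** Monotone completeness does not suffice for nonconvex mappings. Let $Y=\mathbb R\times c_0$ and $C=\{(t,x):t\ge\|x\|\}$. Order bounded monotone sequences converge, so $Y$ is monotone complete. If $(u_n)$ is the unit basis of $c_0$, the intervals $[(-1,2u_n),(1,2u_n)]$ have the finite intersection property. A common point $(t,x)$ would have $x_n\ge1$ for all $n$. Thus statements (iv) and (iii) of Theorem 3.3 fail.

**Remark 4.4.** Nonseparable domains cannot be avoided. Let $Y$ consist of the bounded functions on an uncountable set which are constant off a countable set. This lattice is not Dedekind complete. If $X$ is separable and $f:X\to Y$ is Lipschitz, all values of $f$ are constant off one countable set. Evaluating the operator $A$ from the proof of (i)⇒(ii) at the point functionals then gives a strong subgradient with values in $Y$.

## 5 Strong Multiplier Rule

We now consider the strong forms of [10, Theorem 3.7] and [10, Corollary 4.5]. Their derivation from order completeness is a standard Hahn–Banach argument; compare [5, 19]. The new point is that even the much weaker statement (d) below requires order completeness.

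**Corollary 5.1.** *Let $Y$ be a lattice and $\operatorname{int}(C)\ne\emptyset$. The following are equivalent, with $X$ ranging over all Banach spaces.*

(a) *$Y$ is Dedekind complete.*

(b) *If $F:X\rightrightarrows Y$, $\bar y\in F(\bar x)$, $D_cF(\bar x,\bar y)$ has domain $X$, and $D_cF(\bar x,\bar y)(0)\subset C$, then $\partial^sF(\bar x,\bar y)\ne\emptyset$.*

(c) *If $F$ is locally Lipschitz at $\bar x\in\Omega\subset X$, and $\bar y\in F(\bar x)$ is the least element of $F(\Omega)$, then some $T\in\partial^sF(\bar x,\bar y)$ satisfies $T(T_c(\Omega,\bar x))\subset C$.*

(d) *Every Lipschitz convex operator $X\to Y$ has a strong subgradient at some point.*

*Proof.* Write $G=D_cF(\bar x,\bar y)$. Put $N=\{0\}$ in (b) and $N=T_c(\Omega,\bar x)$ in (c). In both cases there is $\eta>0$ such that
$$\eta\|u\|e\in G(u)\quad(u\in X),\qquad G(N)\subset C. \tag{5.1}$$
In (b), the first relation follows from the closed graph theorem for convex processes [1, Theorem 2.2.6]: a closed convex process between Banach spaces with full domain is Lipschitz.

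In (c), the first relation follows directly from the Lipschitz property. For the second, let $k\in N$ and $v\in G(k)$, and choose $t_n\downarrow0$ and $k_n\to k$ with $\bar x+t_nk_n\in\Omega$. The Lipschitz property gives $v_n\to v$ with
$$\bar y+t_nv_n\in F(\bar x+t_nk_n)+C\subset\bar y+C.$$
So $v\in C$.

Assume (a). By (5.1), the set $G(u+N)$ is bounded below by $-\eta\|u\|e$. The operator $q(u)=\inf G(u+N)$ is sublinear, satisfies $q(u)\le\eta\|u\|e$, and has $q(-k)\le0$ for $k\in N$. A linear minorant of $q$ proves (b) and (c).

For a single-valued Lipschitz mapping, take $\Omega=\{\bar x\}$. The hypotheses of (c) hold, and by (5.1) so do those of (b). Thus each of (b) and (c) implies (d). Finally, (d) implies (a) by Theorem 4.1. □

**Remark 5.2.** Two questions are not settled here. For spaces which are neither lattices nor Asplund, we do not know whether (iii) implies (i) in Theorem 3.3. The implication (iv)⇒(i) is an ordered form of a question on intersections of balls which goes back to Lindenstrauss [15]; see [9]. For spaces which are neither lattices nor separable, Theorem 4.1 gives a necessary condition and a sufficient condition, and Example 4.2 shows that the sufficient one is not necessary. Background on subdifferentials of operators and on Asplund spaces can be found in [14] and [17].
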